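# The graph-theoretic Sauer–Shelah lemma for large graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the graph-theoretic Sauer–Shelah lemma of Cesa-Bianchi and Haussler depends on the size of the graph. Let $\mathbf h(r,n,d)$ be the largest size of a clique without $(d+1)$-dimensional projected cubes in the $n$th power of a graph on $r$ vertices. For $n>d\ge 1$ and $\log_2 r\ge (n/d)^{4/5}$ we prove that
$$r^{c\,n^{1/5}d^{4/5}}\le \mathbf h(r,n,d)\le r^{3\sqrt{nd}},$$
where $c>0$ is an absolute constant. For complete graphs, in contrast, the exponent is known to be at most $2d$ as $r\to\infty$. We also show that, at a fixed scale, the $L_1$ packing numbers of a class of dimension one with values in an ultrametric space can be superpolynomial in the size of that space.

*Keywords:* Sauer–Shelah lemma; Graph power; Packing number; Simultaneous messages

## 1. Definitions and statement of the main results

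We use the terminology of Cesa-Bianchi and Haussler [7]. Graphs are finite, undirected and loopless, and $\log$ is the binary logarithm. The $n$th power $G^n$ of $G=\langle V,E\rangle$ has vertex set $V^n$, two words being adjacent when they are adjacent in at least one coordinate.

A *$d$-dimensional projected cube*, or *$d$-P-cube*, of $F\subseteq V^n$ is a pair $\langle A,C\rangle$, where $A$ is a set of $d$ coordinates and $C=\prod_{i\in A}e_i$ is a product of edges of $G$ contained in the projection of $F$ onto $A$. By convention, a nonempty $F$ has exactly one $0$-P-cube. We write $h(G,n,d)$ for the largest size of a clique in $G^n$ with no $(d+1)$-P-cube, and $\mathbf h(r,n,d)$ for the maximum of $h(G,n,d)$ over all graphs on $r$ vertices.

The main theorem of [7] is the inequality
$$h(G,n,d)<2(2n|E|)^{\lceil\log y\rceil},\qquad y=\sum_{i=0}^d\binom ni|E|^i. \tag{1}$$
Its sharpness is discussed there for a fixed graph and growing $n$. We ask what happens when $n$ and $d$ are fixed and the graph grows: *what is the exponent of $r$ in $\mathbf h(r,n,d)$?* In this regime (1) is weaker than the trivial bound $r^n$, while for complete graphs the exponent is at most $2d$. We show that, for fixed $d$, the exponent lies between two fractional powers of $n$.

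**Theorem 1.1.** *Let $G$ have $r\ge2$ vertices. Every nonempty clique $F$ in $G^n$ has at least $2^{(\log|F|)^2/(2n\log r)}$ P-cubes. Consequently, for $n>d\ge0$ and $y$ as in (1),*
$$\log h(G,n,d)\le\sqrt{2n\log r\,\log y}.$$

**Theorem 1.2.** *There is an absolute constant $c>0$ such that, for all $r\ge2$ and $n>d\ge1$,*
$$\log\mathbf h(r,n,d)\ge c\,d\log r\cdot\min\left\{(n/d)^{1/5},\,(\log r)^{1/4}\right\}.$$

With a smaller power, the same phenomenon occurs as soon as the vertices of a complete graph are replaced by independent sets.

**Theorem 1.3.** *For every $n\ge2$ there is an integer $s=O(n^{11/12})$ with the following property. If $q\ge2$ is a power of two and $G$ is the complete $q$-partite graph with parts of size $q^s$, then $h(G,n,1)=q^n$.*

Note that $q^n$ is the largest size of any clique in this $G^n$, and that it equals $r^{\Omega(n^{1/12})}$, where $r=q^{s+1}$. The theorems are proven in Sections 3 and 4.

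## 2. Related results and a corollary

For the complete graph, Haussler and Long [12] proved that $h(K_r,n,d)\le\sum_{i\le d}\binom ni\binom r2^i$, which is $O(r^{2d})$ for fixed $n$. When $n\ge2d$, products of point–line incidence graphs give the lower bound $\Omega(r^{3d/2})$. If one also excludes pseudo-cubes, the order drops to $r^d$, as shown by Hanneke, Meng, Moran and Shaeiri [10].

Inequality (1) extends a bound for real-valued classes due to Alon, Ben-David, Cesa-Bianchi and Haussler [2]. For such classes the dependence on the number of levels is now known to be mild. With $d$ denoting the fat-shattering dimension at a suitable scale, it is polynomial of degree $O(d\log^2n)$ for $\ell_\infty$ covers (Aiyer et al. [1]), and of degree $O(d)$ for $L_2$ packings (Mendelson and Vershynin [14]). Theorems 1.2 and 5.2 show that the analogous statements fail for general graphs and for the metric-space dimension of [7].

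Superpolynomial lower bounds are known for disambiguations of partial concept classes and for the associated covering numbers [1, 3, 4, 15]. In those results the alphabet has three letters, and the length or the accuracy grows. Our lower bounds are for cliques and packings, and they hold with the length, or the accuracy, held fixed.

Cliques in $G^n$ are the zero-error codes of Shannon [17]. Take $q=2$ in Theorem 1.3 and concatenate as in Lemma 4.1 below. This gives optimal codes for $K_{t,t}$, with $2^n$ words, whose P-cubes all have dimension $O(1+n/(\log t)^{12/11})$. By Theorem 1.1, every such code has a P-cube of dimension $\Omega(n/\log^2t)$.

Finally, suppose that $\log r\ge(n/d)^{4/5}$. Then $\mathrm en/(2d)\le r^2$, and so $y\le(\mathrm enr^2/(2d))^d\le r^{4d}$. Theorems 1.1 and 1.2 therefore give the following answer to our question.

**Corollary 2.1.** *If $n>d\ge1$ and $\log r\ge(n/d)^{4/5}$, then*
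$$r^{c\,n^{1/5}d^{4/5}}\le\mathbf h(r,n,d)\le r^{3\sqrt{nd}}.$$

## 3. Proof of Theorem 1.1

We count P-cubes, as in [2, 7, 16], and combine the count with a volume argument of the kind used by Hansel [11] and Körner [13]. Let $t(F)$ be the number of P-cubes of $F$ of all dimensions, with $t(\emptyset)=0$. Let $F_{i,v}=\{f\in F:f_i=v\}$.

**Lemma 3.1.** *Every nonempty clique $F$ in $G^n$ satisfies*
$$\sum_{f\in F}\prod_{i=1}^n t(F_{i,f_i})\le t(F)^n.$$

**Proof.** Fix a coordinate $i$. For each P-cube $Q$ of $F$ that does not use $i$, let $V_Q$ be the set of vertices $v$ such that $Q$ is a P-cube of $F_{i,v}$. Let $k_Q$ be the number of edges inside $V_Q$. Each of these edges extends $Q$ to a P-cube of $F$ that uses $i$, and all these extensions are distinct. Hence
$$\sum_Q(1+k_Q)\le t(F).$$

The set $V_Q$ can be partitioned into at most $1+k_Q$ independent sets. Collect these sets, over all $Q$, into one list, and add empty sets until the list has length $t(F)$. No P-cube of $F_{i,v}$ uses $i$, so each vertex $v$ lies in exactly $t(F_{i,v})$ members of the list.

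Now choose one set from the list of each coordinate. There are $t(F)^n$ choices, and the product of the chosen sets contains a given word $f$ for exactly $\prod_it(F_{i,f_i})$ of them. Each product is independent in $G^n$, so it contains at most one word of $F$. □

We prove the first assertion of the theorem by induction on $n$. Put $x=\log|F|$ and $\lambda=\log r$, and let $f$ be uniformly distributed on $F$. By Lemma 3.1 and the concavity of the logarithm,
$$\log t(F)\ge\frac xn+\frac1n\sum_{i=1}^n\mathbf E\left[\log t(F_{i,f_i})\right]. \tag{2}$$

*Case 1: $x\le\lambda$.* This includes the case $n=1$. The expectations in (2) are nonnegative, so $\log t(F)\ge x/n\ge x^2/(2n\lambda)$.

*Case 2: $x>\lambda$.* Deleting coordinate $i$ turns $F_{i,v}$ into a clique in $G^{n-1}$ with the same size and the same number of P-cubes. The entropy of $f_i$ is at most $\lambda$, so $\mathbf E[\log|F_{i,f_i}|]\ge x-\lambda>0$. By the inductive hypothesis and the convexity of the square, each expectation in (2) is at least $(x-\lambda)^2/(2n\lambda)$. Therefore
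$$\log t(F)\ge\frac xn+\frac{(x-\lambda)^2}{2n\lambda}\ge\frac{x^2}{2n\lambda}.$$

A set with no $(d+1)$-P-cube has no P-cube of larger dimension either, and so it has at most $y$ P-cubes. This gives the second assertion. □

## 4. Proofs of Theorems 1.2 and 1.3

Both constructions exclude cubes through the identity that prevents two lines from meeting in two points.

**Lemma 4.1.** *Let $F$ be a clique in $G^n$ and let $\mathbb F$ be a field. Suppose that for each pair $i<j$ there are maps $\xi,\zeta,\varphi,\psi:V\to\mathbb F$ such that, for all $f,f'\in F$:*

*(i) $\xi(f_i)\zeta(f_j)=\varphi(f_i)+\psi(f_j)$;*

*(ii) $\xi(f_i)\ne\xi(f'_i)$ if $\{f_i,f'_i\}\in E$, and $\zeta(f_j)\ne\zeta(f'_j)$ if $\{f_j,f'_j\}\in E$.*

*Then, for every $d\ge1$, the set $F^d$ of concatenations of $d$ words of $F$ is a clique in $G^{dn}$ with no $(d+1)$-P-cube.*

**Proof.** Suppose that $\{v,v'\}\times\{w,w'\}$ is a 2-P-cube of $F$ on the coordinates $i<j$. The alternating sum of (i) over its four corners gives
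$$(\xi(v)-\xi(v'))(\zeta(w)-\zeta(w'))=0,$$
contradicting (ii). So $F$ has no 2-P-cube. Clearly $F^d$ is a clique. A $(d+1)$-P-cube of $F^d$ would use two coordinates of the same factor, and would project to a 2-P-cube of $F$. □

The task is thus to satisfy (i) for all pairs of coordinates while keeping the letters short. We write $H$ for the binary entropy function, and use the standard estimates
$$\frac{2^{H(k/\ell)\ell}}{\ell+1}\le\binom\ell k\le\sum_{j\le k}\binom\ell j\le2^{H(k/\ell)\ell}\qquad(0\le k\le\ell/2).$$

The next lemma adapts to univariate polynomials the simultaneous-messages protocols for the generalized addressing function. The splitting by degree comes from Babai, Gál, Kimmel and Lokam [6]. The covering step and the exponent $0.73$ come from Ambainis [5].

**Lemma 4.2.** *Let $\ell$ be a sufficiently large multiple of $7$. There is an integer $\sigma\le2^{0.73\ell}$ such that the following holds for every field $\mathbb F$ of characteristic two. There are maps $M_x$, $x\in\mathbb F$, from the polynomials over $\mathbb F$ of degree less than $2^\ell$ to $\mathbb F^\sigma$, and functions $\varphi_{xy},\psi_{xy}:\mathbb F^\sigma\to\mathbb F$, with*
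$$Q(x+y)=\varphi_{xy}(M_xQ)+\psi_{xy}(M_yQ)$$
*for all such polynomials $Q$ and all $x\ne y$.*

**Proof.** Let $\operatorname{wt}(a)$ be the number of ones in the binary expansion of $a\in[0,2^\ell)$, and let $T=\{a:\operatorname{wt}(a)=2\ell/7\}$. Form a set $W$ by drawing $\lceil\ell2^{\ell+1}/|T|\rceil$ integers independently and uniformly from $(-2^\ell,2^\ell]$. A given integer in $[0,2^\ell)$ lies outside $W+T$ with probability at most $\mathrm e^{-\ell}$. We may therefore fix $W$ so that $W+T$ contains all these integers.

Assigning each exponent to one translate $w+T$ containing it, write
$$Q(Z)=\sum_{w\in W}Z^wQ_w(Z),$$
where all exponents occurring in $Q_w$ lie in $T$.

Let $Q_{w,a}(X)$ be the coefficient of $Y^a$ in $Q_w(X+Y)$. Since $(X+Y)^{2^k}=X^{2^k}+Y^{2^k}$, every monomial $X^aY^{a'}$ of $Q_w(X+Y)$ has $\operatorname{wt}(a)+\operatorname{wt}(a')=2\ell/7$. So exactly one of the inequalities $\operatorname{wt}(a')\le\ell/7$ and $\operatorname{wt}(a)<\ell/7$ holds. Using the symmetry between $X$ and $Y$, we get
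$$Q_w(x+y)=\sum_{\operatorname{wt}(a)\le\ell/7}Q_{w,a}(x)\,y^a+\sum_{\operatorname{wt}(a)<\ell/7}x^a\,Q_{w,a}(y).$$

Let $M_xQ$ list the values $Q_{w,a}(x)$ for $w\in W$ and $\operatorname{wt}(a)\le\ell/7$. As $x+y\ne0$, we can multiply the last identity by $(x+y)^w$ and sum over $w$. This gives the required representation. The length of the list is
$$O\!\left(\ell^2\,2^{(1-H(2/7)+H(1/7))\ell}\right),$$
and $1-H(2/7)+H(1/7)<0.729$. □

**Proof of Theorem 1.2.** Let $\ell$ be a large multiple of $28$, let $m\ge4\ell$, and let $\mathbb F$ be the field with $q=2^m$ elements. Take $\sigma$ and $M_x$ from Lemma 4.2, and put
$$b=2^{\ell-1},\qquad g=\ell\,2^{\ell/4},\qquad n_0=2bg=\ell\,2^{5\ell/4}.$$
Once $\ell$ exceeds an absolute constant, we have $n_0^3<q$ and $1+g\sigma\le b$.

Choose $x_1,\dots,x_{n_0}\in\mathbb F$ one at a time, each different from all sums of three earlier elements, with repetitions allowed. Then the sums $x_i+x_j$, $i<j$, are nonzero and pairwise distinct. Split the $n_0$ coordinates into $g$ blocks of size $2b$, and let $a(i)$ be the block containing $i$.

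The vertices of $G$ are the triples $(i,U,\mathbf z)$, where $1\le i\le n_0$, $U$ is a polynomial of degree less than $b$, and $\mathbf z\in(\mathbb F^\sigma)^g$. Their number is $n_0q^{b+g\sigma}\le q^{2b}$. Two vertices $(i,U,\mathbf z)$ and $(i',U',\mathbf z')$ are adjacent when $i=i'$ and
$$U(x_i+x_j)\ne U'(x_i+x_j)\quad\text{for all }j\ne i.$$
With each tuple $(U_1,\dots,U_g)$ of polynomials of degree less than $b$ we associate the word $f$ given by
$$f_i=\Bigl(i,\;U_{a(i)},\;\bigl(M_{x_i}(U_{a(i)}U_k)\bigr)_{k=1}^g\Bigr).$$
Let $F$ be the set of these $q^{bg}$ words.

To see that $F$ is a clique, take two tuples with $U_k\ne U'_k$. The polynomial $U_k-U'_k$ has at most $b-1$ roots, and each root equals $x_i+x_j$ for at most one pair $\{i,j\}$. So the two words fail to be adjacent in at most $2b-2$ of the $2b$ coordinates of block $k$.

Next fix $i<j$ and let $Q=U_{a(i)}U_{a(j)}$, which has degree less than $2^\ell$. The letter $f_i$ contains $M_{x_i}Q$, and the letter $f_j$ contains $M_{x_j}Q$. Let both $\xi$ and $\zeta$ evaluate the polynomial of a vertex at $x_i+x_j$. Condition (i) of Lemma 4.1 then follows from Lemma 4.2, and condition (ii) from the definition of adjacency. Hence $F^d$ is a clique with no $(d+1)$-P-cube.

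It remains to choose the parameters. Let $\mu=\min\{(n/d)^{1/5},(\log r)^{1/4}\}$. The words over $K_r$ that are fixed outside the first $d$ coordinates show that $\mathbf h(r,n,d)\ge r^d$. So we may assume that $\mu$ exceeds any given absolute constant.

Take the largest multiple $\ell$ of $28$ for which $g\le\mu$. Then $g\ge\mu/256$ and $n_0\le g^5\le n/d$. Put $m=\lfloor2^{-\ell}\log r\rfloor$. Since $\log r\ge g^4=\ell^42^\ell$, we have $m\ge4\ell$. Also $\sqrt r\le q^{2b}\le r$. After adding isolated vertices to $G$ and constant coordinates to $F^d$, we obtain
$$\mathbf h(r,n,d)\ge q^{bgd}\ge r^{gd/4}\ge r^{\mu d/1024}.\qquad\square$$

In a complete multipartite graph we shall take $\xi$ and $\zeta$ to be the name of the part, whatever the pair of coordinates. This calls for a different identity, a discrete form of integration by parts. Its simplest case ($D=1$, $J=0$ below) is related to the basic two-server retrieval scheme of Chor et al. [8] and to the repair scheme of Ye and Barg [18].

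**Lemma 4.3.** *For every $N\ge1$ there is an integer $\tau=O(N^{11/12})$ such that the following holds for every field $\mathbb F$ of characteristic two. There are maps $X_i,Y_j:\mathbb F^N\times\mathbb F^N\to\mathbb F^\tau$ and functions $\varphi_{ij},\psi_{ij}:\mathbb F^\tau\to\mathbb F$ with*
$$u_iv_j=\varphi_{ij}(X_i(u,v))+\psi_{ij}(Y_j(u,v))$$
*for all $u,v\in\mathbb F^N$ and all $1\le i,j\le N$.*

**Proof.** By padding with zeros we may assume that $N=2^\ell$, where $\ell$ is a positive multiple of $100$. Put $D=0.33\ell$ and $J=0.26\ell$. Index the entries $u(x)$ of $u$ by the subsets $x$ of $\{1,\dots,\ell\}$, and write $+$ for the symmetric difference of sets.

Split the entries of $v$ into $\lceil N/\binom\ell D\rceil$ groups, padding the last one with zeros. Within each group, index the entries $v_L$ by the $D$-element subsets $L$ of $\{1,\dots,\ell\}$. For each group define
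$$p(x)=\sum_{L\subseteq x,\ |L|=D}v_L.$$

Fix a group and a $D$-element set $L$. For every $x$,
$$\sum_{T\subseteq L}p(x+T)=v_L. \tag{3}$$
Indeed, $v_L$ occurs exactly once on the left. For $L'\ne L$, toggling in $T$ a fixed element of $L\setminus L'$ pairs up the occurrences of $v_{L'}$.

For $A\subseteq L$ put
$$R_A(x)=\sum_{B\subseteq A}\ \sum_{B'\subseteq L\setminus A}u(x+B+B')\,p(x+A+B).$$
Every term has the form $u(x+S)\,p(x+T)$ with disjoint sets $S,T\subseteq L$. A given pair $(S,T)$ occurs once for each $A$ with $T\subseteq A\subseteq S\cup T$, that is, $2^{|S|}$ times in all. So when we sum over $A$, only the terms with $S=\emptyset$ survive, and (3) gives
$$u(x)\,v_L=\sum_{A\subseteq L,\ |A|\le J}R_A(x)\;+\sum_{A\subseteq L,\ |A|>J}R_A(x). \tag{4}$$

Let $X_x$ list the values $u(x+S)$ for all $|S|\le D$ and, for every group, the values $p(x+T)$ for all $|T|\le J$. This list determines the first sum in (4), for every group and every $L$. Its length is at most
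$$2^{H(0.33)\ell}+2(\ell+1)\,2^{(1-H(0.33)+H(0.26))\ell}.$$

To handle the second sum, note that $R_A(x+\{k\})=R_A(x)$ for $k\in A$, as one sees by replacing $B$ with $B+\{k\}$. Thus $R_A$, written as a multilinear polynomial in the $\ell$ indicator variables of $x$, involves no variable from $A$. Every monomial of the second sum therefore has fewer than $D-J$ variables from $L$.

For the entry $v_j=v_L$, let $Y_j$ list the coefficients of all such monomials in the second sum. This list determines the second sum for every $x$. Its length is at most
$$2^{\ell-D}\sum_{k\le D-J}\binom Dk\le2^{(0.67+0.33H(7/33))\ell}.$$

Finally,
$$H(0.33)<0.9150,\qquad1-H(0.33)+H(0.26)<0.9119,\qquad0.67+0.33H(7/33)<0.9161,$$
and all three numbers are less than $11/12$. □

**Proof of Theorem 1.3.** Let $\mathbb F$ be the field with $q$ elements. We construct maps $Z_1,\dots,Z_n:\mathbb F^n\to\mathbb F^{s(n)}$ such that, for each $i<j$, the product $\eta_i\eta_j$ is a function of $Z_i(\eta)$ plus a function of $Z_j(\eta)$. By padding with zeros, it is enough to do so when $n$ is a power of two.

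Set $s(1)=0$. For $n=2N$, write $\eta=(u,v)$ with $u,v\in\mathbb F^N$, and apply the construction recursively to each half. Then append $X_i(u,v)$ to the $i$th list of the first half, and $Y_j(u,v)$ to the $j$th list of the second half. The recursion handles the pairs inside a half, and Lemma 4.3 handles all other pairs. We have $s(2N)=s(N)+O(N^{11/12})$, and hence $s(n)=O(n^{11/12})$.

Let $V=\mathbb F\times\mathbb F^{s(n)}$, two vertices being adjacent when their first entries differ. The $q^n$ words
$$\bigl((\eta_1,Z_1(\eta)),\dots,(\eta_n,Z_n(\eta))\bigr),\qquad\eta\in\mathbb F^n,$$
form a clique. It has no 2-P-cube, by Lemma 4.1 with $\xi$ and $\zeta$ equal to the first entry. No clique is larger, because distinct words of a clique have distinct sequences of first entries. □

## 5. Applications

In [7] the graph $G$ is a discretization of the range of a class of functions. Its size thus measures how rich the range is, and our theorems yield bounds on the dependence of packing numbers on the range.

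Let $\langle Y,\rho\rangle$ be a totally bounded metric space of diameter $R$. A set is *$\varepsilon$-separated* if its points are at pairwise distances greater than $\varepsilon$, and $\mathcal M_\varepsilon$ denotes the largest size of such a set.

Let $\mathcal F$ be a class of functions from a set $X$ to $Y$, and let $\alpha\ge2$ and $\gamma>0$. The class *$(\alpha,\gamma)$-shatters* $x_1,\dots,x_d\in X$ if there are $v_j,w_j\in Y$ with $\rho(v_j,w_j)>\alpha\gamma$ and the following property: for every choice of $y_j\in\{v_j,w_j\}$, some $f\in\mathcal F$ has $\rho(f(x_j),y_j)\le\gamma$ for all $j$. The largest such $d$ is $\mathrm{DIM}_{\alpha,\gamma}(\mathcal F)$. For a distribution $P$ on $X$, let $d_{L_1(P)}(f,g)=\int\rho(f(x),g(x))\,dP(x)$, where the integrands are assumed measurable.

Put $r=\mathcal M_\gamma(Y,\rho)$ and $d=\mathrm{DIM}_{\alpha,\gamma}(\mathcal F)$. Theorem 4.2 of [7] gives
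$$\log\mathcal M_{2(\alpha+2)\gamma}(\mathcal F,d_{L_1(P)})=O\!\left(d\log^2(rdR/\gamma)\right). \tag{5}$$
Theorem 1.1 yields a bound that is linear in $d$, at the price of a worse dependence on the scale.

**Theorem 5.1.** *Suppose that $d<\infty$ and $\varepsilon=2(\alpha+2)\gamma<R$. Then, for an absolute constant $K$ and every $P$,*
$$\log\mathcal M_\varepsilon(\mathcal F,d_{L_1(P)})\le K\,\frac R\varepsilon\,d\,\log r\,\log\frac{rR}\varepsilon.$$

For fixed $R/\varepsilon$ this is $O(d\log^2r)$. By analogy with the real-valued theorem of [14], one might expect that the square can be removed, here and in (5). This is false, and it remains false however much smaller $\gamma$ is than the packing scale.

**Theorem 5.2.** *There is an absolute constant $c>0$ with the following property. Let $d,m\ge1$ be integers, let $\alpha\ge2$, and let $0<2(\alpha+2)\gamma\le1/4$. Then there are an ultrametric space $Y$ of diameter $1$ with $2^{m+1}$ points, a class $\mathcal F$ of $Y$-valued functions with $\mathrm{DIM}_{\alpha,\gamma}(\mathcal F)=d$, and a distribution $P$, such that*
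$$\log\mathcal M_{1/4}(\mathcal F,d_{L_1(P)})\ge c\,d\,m^{12/11}.$$
*If $\alpha\ge10$, such $\mathcal F$ and $P$ also exist when $Y$ is the unit ball of any $m$-dimensional real normed space.*

In the ultrametric case the lower bound is $\Omega(d(\log r)^{12/11})$. For $d=1$, the packing number is thus superpolynomial in $r$.

**Proof of Theorem 5.1.** We use Dudley's sampling argument [9] and the discretization from [7]. Take $N\ge2$ functions that are $\varepsilon$-separated, and put $x=\log N$ and $p=\varepsilon/(2R)<1/2$. Any two of these functions are more than $\varepsilon/2$ apart on a set of probability at least $p$. Draw $n=\lceil2p^{-1}\ln N\rceil\le2x/p$ independent points from $P$. Since $\binom N2\mathrm e^{-pn}<1$, there is a sample on which every pair of functions is more than $\varepsilon/2$ apart at some point.

Let $V\subseteq Y$ be a $\gamma$-separated set of size $r$, and join two of its points when their distance exceeds $\alpha\gamma$. Every point of $Y$ lies within $\gamma$ of $V$. Round the values of the functions on the sample to nearest points of $V$. As $\varepsilon/2-2\gamma=\alpha\gamma$, this produces a clique of $N$ words. Each of its P-cubes gives a shattered sequence, so it has no $(d+1)$-P-cube, and $d\ge1$.

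If $n\le d$, then $x\le d\log r$ and we are done. Otherwise Theorem 1.1 gives
$$x^2\le2nd\log r\,\log\frac{\mathrm enr^2}{2d}.$$
With $z=x/d$ and $B=4p^{-1}\log r$, this implies $z\le B\log z+B\log(\mathrm er^2/p)$. It follows that $z=O(B\log B+B\log(r/p))=O(B\log(r/p))$, as required. □

**Proof of Theorem 5.2.** Let $G$ be the complete bipartite graph with sides $V_0$ and $V_1$ of size $2^m$. For some $n=\Omega(m^{12/11})$, the construction of Theorem 1.3 with $q=2$ gives a clique $F$ in $G^n$ in which every sequence of sides occurs. (For small $m$, take $n=1$ and let $F$ be an edge.) By Lemma 4.1, $F^d$ has no $(d+1)$-P-cube, and it clearly has a $d$-P-cube.

Regard $F^d$ as a class $\mathcal F$ of functions on $dn$ points, and let $P$ be uniform. We place $V=V_0\cup V_1$ in $Y$ so that:

(a) points on different sides are at distance at least $1$;

(b) each closed ball of radius $\gamma$ contains at most one point of $V$;

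(c) if $v,w\in Y$ and $\rho(v,w)>\alpha\gamma$, then points of $V$ within $\gamma$ of $v$ and of $w$, respectively, lie on different sides.

In the ultrametric case let $Y=V$, with distance $1$ between different sides and distance $2\gamma$ between distinct points on the same side. Every ball of radius $\gamma$ is a single point and $\alpha\gamma\ge2\gamma$, so (a)–(c) hold.

In the normed case take a unit vector $u$. The balls of radius $4\gamma$ around $\pm\frac34u$ lie in $Y$ and are at distance at least $1$. By comparing volumes, a maximal $2\gamma$-separated subset of either ball has at least $2^m$ points. Choose $V_0$ and $V_1$ inside these two subsets. Then (a) and (b) hold. So does (c), because each side has diameter at most $8\gamma\le(\alpha-2)\gamma$.

By (b) and (c), every shattered sequence consists of distinct points and carries a P-cube of $F^d$. Conversely, by (a) and $\alpha\gamma<1$, the coordinates of every P-cube are shattered. Hence $\mathrm{DIM}_{\alpha,\gamma}(\mathcal F)=d$.

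Finally, a greedy choice gives at least $2^{(1-H(1/4))dn}\ge2^{dn/6}$ sequences of sides that differ pairwise in more than $dn/4$ positions. By (a), the corresponding functions are $1/4$-separated. □

## 6. Conclusions

For fixed $d$ and large $r$, the exponent of $r$ in $\mathbf h(r,n,d)$ grows polynomially, but sublinearly, with $n$. Polynomial growth already occurs for complete multipartite graphs. The same construction shows that $L_1$ packing numbers in general metric spaces admit no bound of the form $(rR/\gamma)^{O(d)}$ in terms of the $(\alpha,\gamma)$-dimension.

Our upper and lower bounds do not match. The correct power of $n/d$ in Corollary 2.1 lies between $1/5$ and $1/2$, and the correct power of $\log r$ in the packing bound at a fixed scale lies between $12/11$ and $2$. We do not know either value.
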